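# A Strong Converse for the Wire-tap Channel with Feedback, and a Four-Input Family with No Finite-Letter Capacity Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy capacity of the general wiretap channel with noiseless feedback (WTC-NF) is unknown. This paper settles two questions about it. First, it satisfies an exponential strong converse for every finite memoryless channel, degraded or not. The same holds when the feedback is noisy, provided that the receiver does not encode it. Second, it has no finite-letter formula with bounded auxiliary alphabets, already on an explicit family with four input symbols. The family consists of two parallel binary erasure channels with public erasures, a private random bit, and a wiretapper who occasionally sees a noisy copy of an input. In an iterated weak-wiretapper limit, we find how much private randomness this family needs for secrecy at the main channel capacity. An optimal strategy in this limit retransmits a lost bit and moves it to the more exposed subchannel after a prescribed number of failures. That number is unbounded over the family, which produces infinitely many phase transitions.

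**Index Terms:** Feedback, finite-letter characterization, secrecy capacity, strong converse, wiretap channel.

## I. Introduction

Wyner [1] and Csiszár and Körner [2] found the secrecy capacity of the wiretap channel (WTC) with input $X$, legal output $Y$ and wiretapper output $Z$. In the WTC-NF, $Y$ is also returned privately to the transmitter. Ahlswede and Cai [3] extracted a key from this feedback and proved that the secrecy capacity $C_s^f$ satisfies

$$C_s^f\ge\max_{P(u,x)}\min\{[I(U;Y)-I(U;Z)]^++H(Y|U,Z),\ I(U;Y)\},\tag{1.1}$$

$$C_s^f\le\max_{P(x)}\min\{H(Y|Z),\ I(X;Y)\}.\tag{1.2}$$

These bounds meet when one output is a physically degraded version of the other.

Ardestanizadeh et al. [4] later treated rate-limited feedback, and Bassi et al. [5] gave a single-letter lower bound for noisy feedback. Czap et al. [6] solved the packet erasure WTC with public acknowledgments, where retransmitting lost packets reduces the amount of key needed.

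Dai and Luo [7] asked for an optimal scheme for the general WTC-NF. They proposed using the feedback to produce help information for the receiver as well as a key. Their question is our starting point. We do not use the rate in [7, Theorem 3], which is too large as stated: for independent binary symmetric channels with crossover probability $0.01$, the choice $V=X$ gives $2h(0.01)>0.16$, whereas (1.2) is at most $h(0.0198)<0.15$.

This paper proves two facts about $C_s^f$.

*It is a sharp threshold (Theorem 1).* Above $C_s^f$, the error probability and the variational leakage add up to at least $1-2e^{-cn}$, for every finite memoryless channel with passive feedback. Strong converses were known for the degraded WTC with public discussion [8], and for general classical [9], [10] and quantum [11], [12] channels without feedback. Our proof combines the change of measure of [10] with a causal form of Marton's coupling [13], which Kosut and Kliewer [14] used for networks without secrecy. The transmitter carries out the coupling itself by editing its feedback, so no capacity formula is needed.

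*It has no finite-letter formula with bounded auxiliary alphabets, even for four inputs (Theorems 2 and 3).* Consequently, no bound of that form, whether lower or upper, is tight on all WTC-NFs. Körner [15] raised the question of what single-letter formulas can express. Impossibility results are known for channels with memory [16], and o-minimality, our logical tool, has been applied to a capacity problem in [17]. The bound on auxiliary alphabets matters, because first-order formulas with unbounded auxiliaries describe the capacity regions of very general networks [18].

The coding strategy behind Theorem 2 builds on the retransmission idea of [6]. The main work is the converse, which shows that in our limiting regime every near-optimal code essentially retransmits. It uses sparse random observations to control correlations, as in Montanari [19].

Section II collects preliminaries, and Section III gives the model and the results. Sections IV and V prove Theorems 1 and 2. Section VI concludes, and the Appendix proves three lemmas.

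## II. Preliminaries

### A. Notations and Basic Lemmas

Logarithms have base 2, $h$ is the binary entropy function, and

$$\varphi(r)=1-h\Big(\frac{1+r}2\Big)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)\ln2},\qquad |r|\le1.\tag{2.1}$$

**Lemma 1** ([3], the case $U=X$ of (1.1)). For every finite WTC-NF and every input law,
$$C_s^f\ge\min\{I(X;Y),\ I(X;Y)-I(X;Z)+H(Y|X,Z)\}.$$

**Lemma 2** ([2], [20]). For a finite memoryless WTC without feedback and any input law, every rate below $I(X;Y)-I(X;Z)$ is achievable with vanishing maximal error probability and semantic secrecy, that is, $\max_{P_W}I(W;Z^n)\to0$.

**Lemma 3** (Fano). If two random sequences $A^n,B^n$ over $\mathcal A$ differ in at most $\theta n$ positions on average, with $\theta\le1/2$, then $H(A^n|B^n)\le n[h(\theta)+\theta\log|\mathcal A|]$.

### B. Finite-Letter Formulas

A subset of $\mathbb R^d$ is *definable* if it is described by a finite formula built from real constants, $+$, $\times$, $<$, $\exp$, logical connectives, and quantifiers over real variables. For fixed alphabets, a function of the transition matrix *has a finite-letter formula* if its graph is definable.

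This covers every expression with a fixed number of channel uses and finitely many auxiliary random variables (RVs) whose alphabet sizes are bounded in terms of the channel alphabets. The expression may contain entropies, Markov conditions, information inequalities, and nested suprema and infima.

**Lemma 4** (Wilkie [21]). Every definable subset of $\mathbb R$ is a finite union of points and intervals.

## III. Model Formulation and the Main Results

Consider a memoryless channel $P(y,z,\hat y|x)$ with finite alphabets. The transmitter receives $\hat Y$ after each use. This feedback is *passive*, since the receiver does not encode it. The WTC-NF is the case $\hat Y=Y$.

A code of length $n$ has a message $W$ uniform on $M$ values, encoding kernels $P(x_t|w,x^{t-1},\hat y^{t-1})$, and a decoder $\hat W=\psi(Y^n)$. Let $P_e=\Pr\{\hat W\ne W\}$, and let $\sigma$ be the total variation distance between $P_{WZ^n}$ and $P_WP_{Z^n}$. The secrecy capacity $C_s^f$ is the supremum of the rates achievable with $P_e\to0$ and $I(W;Z^n)/n\to0$.

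**Theorem 1.** Consider a finite memoryless channel with passive feedback. Let $\lambda\ge0$ and $0\le\theta\le1/2$. Every code with
$$p:=\Pr\{\hat W=W,\ P(Z^n|W)\le2^\lambda P(Z^n)\}\ge e^{-n\theta^2}$$
satisfies

$$\frac{\log M}n\le C_s^f+\frac\lambda n+\theta^2\log e+2h(\theta)+\theta\log(|\mathcal Y||\mathcal Z|).\tag{3.1}$$

Moreover:

- (a) If $P_e+\sigma\le\epsilon$ for a fixed $\epsilon<1$, then $\log M\le nC_s^f+O(\sqrt n\log n)$.
- (b) For each $R>C_s^f$ there is $c>0$ such that $\log M\ge nR$ implies $P_e+\sigma\ge1-2e^{-cn}$. Along any sequence of such codes with $I(W;Z^n)=o(n)$, we have $P_e\to1$.
- (c) Every rate below $C_s^f$ is achievable with vanishing maximal error probability and semantic secrecy.

*Proof:* See Section IV. ∎

We now define a family of non-degraded WTC-NFs. A *look* at a bit in $\{\pm1\}$ is a copy of it, flipped independently with probability $1/4$. The parameters are
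$$\delta\in(\tfrac12,1),\qquad \kappa\in(0,1),\qquad u,\eta\in(0,\tfrac14),\qquad K\in[0,1].$$

- The input is a pair of bits, one for each of two subchannels. Each bit is erased independently with probability $\delta$ and is otherwise delivered to the legal receiver.
- The output $Y$ also contains an independent *private bit* of entropy $K$.
- The wiretapper learns which bits were erased. Independently for the two subchannels, he also gets either one look at the input bit or a blank. The look has probability $\eta$ for an erased bit, $u$ for a bit delivered on subchannel 1, and $(1+\kappa)u$ for a bit delivered on subchannel 2.

Thus $(|\mathcal X|,|\mathcal Y|,|\mathcal Z|)=(4,18,36)$, and the main channel has capacity $2(1-\delta)$. Define
$$K^*=\inf\{K:\ C_s^f=2(1-\delta)\}.$$
Put $\alpha=\varphi(1/2)$ and $\beta=\varphi(1/4)$, and define $\Gamma=\Gamma(\delta,\kappa,u,\eta)$ by

$$K^*=\alpha[(1-\delta)(2+\kappa)u+2\delta\eta]-\beta u\eta\,(2\delta+\kappa\Gamma).\tag{3.2}$$

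**Theorem 2.** Let
$$g(\delta)=\min_{k=0,1,2,\dots}\big[(1-\delta)k+2\delta^{k+1}\big].\tag{3.3}$$
For the above family, $\Gamma\ge g(\delta)$ for all parameter values, and for each fixed $\delta$,

$$\lim_{\kappa\to0}\ \limsup_{u\to0}\ \limsup_{\eta\to0}\ \Gamma=g(\delta).\tag{3.4}$$

*Proof:* See Section V. ∎

**Theorem 3.** The secrecy capacity of the WTC-NF with alphabet sizes $(4,18,36)$ has no finite-letter formula in the sense of Section II-B. No such formula agrees with it on the above family. Even the set of channels in this family for which $C_s^f$ equals the main channel capacity is not definable.

*Proof:* The family is definable, so the last assertion implies the other two. Suppose that set is definable. Infima, limits and differentiability can all be expressed with real quantifiers. Hence $K^*$ and $\Gamma$ are definable. By (3.4), so is $g$, and so is the set of points where $g$ is not differentiable.

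The $k$th expression in (3.3) minus the previous one equals $(1-\delta)(1-2\delta^k)$. The minimum is therefore attained at the largest $k$ with $\delta^k\ge1/2$. The difference has a simple zero at $2^{-1/k}$, so the corners of $g$ in $(1/2,1)$ are exactly the points $2^{-1/k}$, $k\ge2$. This set is infinite and contains no interval, contradicting Lemma 4. ∎

**Remark 1.**

- The first term of (3.2) is $I(X;Z)$ for a uniform input. It is the value of $K$ that Lemma 1 requires when applied to one channel use. The second term is the saving due to help information.
- Theorem 3 extends to larger alphabets by duplicating inputs and adding unused outputs.
- By Theorem 1, it also holds for semantic secrecy and for any fixed tolerance $P_e+\sigma\le\epsilon$ with $0<\epsilon<1$.

## IV. Proof of Theorem 1

### A. Change of Measure

Let $P^*$ be the law of $(W,X^n,\hat Y^n,Y^n,Z^n)$ conditioned on the event that defines $p$. Then $D(P^*\|P)=\ln(1/p)\le n\theta^2$ nats.

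Under $P^*$, the message is a function of $Y^n$. On the support of $P^*$ we also have $P^*(w,z^n)\le2^\lambda P(z^n)/(Mp)$. Since $D(P^*_{Z^n}\|P_{Z^n})\ge0$,

$$H_{P^*}(W|Z^n)=\mathbb E_{P^*}\log\frac{P^*(Z^n)}{P^*(W,Z^n)}\ge\log M-\lambda-n\theta^2\log e.\tag{4.1}$$

The original law factors as
$$P(w)\prod_tP(x_t|w,x^{t-1},\hat y^{t-1})P(\hat y_t|x_t)\prod_tP(y_t,z_t|x_t,\hat y_t).$$
Expand $D(P^*\|P)$ by the chain rule in the order
$$w,\ x_1,\hat y_1,\dots,x_n,\hat y_n,\ (y_1,z_1),\dots,(y_n,z_n).$$
Let $d_t$ and $d_t'$ be the terms belonging to $\hat y_t$ and $(y_t,z_t)$. All terms are nonnegative, so $\sum_t(d_t+d_t')\le n\theta^2$.

### B. Coding Strategy

We construct a new transmitter for the true channel. Its input $W$ has law $P_W^*$, and it keeps an edited feedback sequence $\hat Y^*$. At time $t$ it acts as follows.

- It draws $X_t$ from $P^*(x_t|w,x^{t-1},\hat y^{*\,t-1})$ and sends it.
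- It receives $\hat Y_t$. It then draws $\hat Y_t^*$ using a maximal coupling of $P(\hat y_t|x_t)$ with $P^*(\hat y_t|w,x^t,\hat y^{*\,t-1})$.

Thus $(W,X^n,\hat Y^{*n})$ follows $P^*$, and Pinsker's inequality gives $\Pr\{\hat Y_t\ne\hat Y_t^*\}\le\sqrt{d_t/2}$.

### C. Equivocation Analysis

Given everything the transmitter has seen, the true pairs $(Y_t,Z_t)$ are independent with laws $P(y,z|X_t,\hat Y_t)$. For the analysis, couple them successively and maximally to pairs $(Y_t^*,Z_t^*)$ with conditional laws
$$P^*(\,\cdot\,|w,x^n,\hat y^{*n},y^{*\,t-1},z^{*\,t-1}).$$
The whole starred tuple then follows $P^*$. By the triangle, Pinsker and Cauchy–Schwarz inequalities,
$$\sum_t\Pr\{(Y_t,Z_t)\ne(Y_t^*,Z_t^*)\}\le\sum_t\Big(\sqrt{d_t/2}+\sqrt{d_t'/2}\Big)\le n\theta.$$

Repeated over independent blocks, the new transmitter creates a memoryless WTC from $W$ to $(Y^n,Z^n)$. Therefore

$$\begin{aligned}
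nC_s^f&\overset{(a)}\ge H(W|Z^n)-H(W|Y^n)\\
&\overset{(b)}\ge H(W|Z^{*n})-H(Z^n|Z^{*n})-H(Y^{*n}|Y^n),
\end{aligned}$$

where (a) is Lemma 2, and (b) uses $H(W|Y^{*n})=0$. Now (4.1) and Lemma 3 give (3.1).

It remains to deduce the three consequences. The event $P(Z^n|W)>2^\lambda P(Z^n)$ has probability at most $2^{-\lambda}$ under $P_WP_{Z^n}$. Hence $p\ge1-P_e-\sigma-2^{-\lambda}$. If $\gamma=(1-P_e-\sigma)/2$ is positive, the choice $\lambda=\log(1/\gamma)$ gives $p\ge\gamma$. Taking $\theta^2=\ln(1/\gamma)/n$ proves part (a).

For part (b), choose $c\in(0,1/4]$ so small that the right side of (3.1) is below $R$ when $\theta=\sqrt c$ and $\lambda=cn\log e$. With these values, every code of rate at least $R$ has $p<e^{-cn}$. This gives $1-P_e-\sigma<2e^{-cn}$.

The positive part of $\log[P(Z^n|W)/P(Z^n)]$ has mean at most $I(W;Z^n)+1$. Markov's inequality therefore also gives
$$1-P_e\le e^{-cn}+\frac{I(W;Z^n)+1}{cn\log e},$$
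which completes part (b).

For part (c), let $R<C_s^f$. By Fano's inequality, some code has $I(W;Y^n)-I(W;Z^n)>nR$. Apply Lemma 2 to the channel from $W$ to $(Y^n,Z^n)$ created by that code. ∎

## V. Proof of Theorem 2

A block of $n$ uses has $2n$ *slots*, ordered first by time and then by subchannel. In this section, $X=(X_1,\dots,X_{2n})$ lists the input bits. Let $B$ be the set of delivered slots, $E$ the set of erased slots, and $B_2$ the part of $B$ on subchannel 2. Set $a_t=1+\kappa$ on $B_2$ and $a_t=1$ on $B\setminus B_2$.

### A. Coding Strategy

Choose $k\ge1$ with $\delta^{k+1}<1/2\le\delta^k$. Let $\Omega$ consist of $n$ *regular* bits and $n$ *filler* bits, all independent and uniform. Give each regular bit a quota $q\in\{k,k+1\}$, in a fixed pattern along which the average of $\delta^q$ tends to $1/2$.

- Subchannel 1 takes the regular bits in order. It repeats each one until it is delivered or has been erased $q$ times. In the second case, the bit joins a first-in first-out queue.
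- Subchannel 2 repeats the bit at the head of the queue until it is delivered. When the queue is empty, it sends a new filler bit once.

The numbers of erasures that regular bits suffer before delivery are independent and geometric, with mean $\delta/(1-\delta)$. On average, a regular bit occupies subchannel 1 for $1/(2(1-\delta))$ uses. By the strong law of large numbers, $2(1-\delta)t+o(t)$ regular bits start in the first $t$ uses, and $(1-\delta)t+o(t)$ of them join the queue.

In the same period, subchannel 2 has $(1-\delta)t+o(t)$ unerased slots. So the queue has length $o(n)$ at time $n$, and the first $2(1-\delta)n-o(n)$ regular bits have all been delivered.

For either quota, the expected number of erasures of a bit, counted only if the bit joins the queue, is
$$\delta^q\Big(q+\frac{\delta}{1-\delta}\Big)=k\delta^q+\frac{\delta^{k+1}}{1-\delta}.$$
For $t\in B$, let $N_t$ count the earlier erasures of the bit delivered in slot $t$. The strong law and Fatou's lemma give

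$$\liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{t\in B}a_tN_t\ge2\delta+\kappa\big[(1-\delta)k+2\delta^{k+1}\big]=2\delta+\kappa g(\delta).\tag{5.1}$$

### B. Equivocation Analysis

The erasure pattern is independent of $\Omega$ and determines which bit occupies each slot. Every delivered slot carries a bit not delivered before. Hence
$$I(\Omega;Y^n)=2(1-\delta)n,\qquad H(Y^n|\Omega,Z^n)=nK.$$
Apply Lemma 1 to the block channel with input $\Omega$. It gives $C_s^f=2(1-\delta)$ whenever $K\ge I(\Omega;Z^n)/n$.

The first look at a uniform bit reveals $\alpha$ bits. Two looks at the same bit have mutual information $\beta$, so each later look reveals at most $\alpha-\beta$. A bit that receives $j$ looks while erased and $j'\in\{0,1\}$ looks on delivery thus leaks at most $\alpha(j+j')-\beta jj'$. Summing over the bits,
$$I(\Omega;Z^n)\le n\alpha[(1-\delta)(2+\kappa)u+2\delta\eta]-\beta u\eta\,\mathbb E\sum_{t\in B}a_tN_t.$$
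The right side is less than $n$, so the set defining $K^*$ is nonempty. Letting $n\to\infty$ and using (5.1) proves $\Gamma\ge g(\delta)$.

### C. Converse

Fix $\delta$. Constants in $O(\cdot)$ depend only on $\delta$. Let $g^+$ be the left side of (3.4) with the outer limit replaced by an upper limit, possibly infinite. By the order of the limits, there is a sequence of triples $(\kappa,u,\eta)$ along which $\Gamma\to g^+$ and

$$\kappa\to0,\qquad u/\kappa^4\to0,\qquad u\kappa^2\ln(1/\eta)\to\infty.\tag{5.2}$$

From now on, $o(\cdot)$ refers to this sequence. We must show that $g^+\le g(\delta)$.

*Step 1: Properties of a good code.* Let $F$ consist of all erasure indicators and private bits. Let $F_{<i}$ consist of the indicators of the slots before $i$ and the private bits of earlier channel uses. Since the feedback is strictly causal,

$$(W,X^i,F_{<i})\text{ is independent of the remaining coordinates of }F.\tag{5.3}$$

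For each triple, choose $K\le K^*+\eta^2$ with $C_s^f=2(1-\delta)$, and consider codes achieving this rate. The output $Y^n$ is equivalent to $(F,X_B)$, and $W$ is independent of $F$. Fano's inequality gives $I(W;X_B|F)\ge\mathbb E|B|-n\epsilon_n$, where $\epsilon_n\to0$. Since $H(X_B|F)\le\mathbb E|B|$, it follows that $H(X_B|W,F)\le n\epsilon_n$.

For each value $f$ of $F$,
$$H(X_B|W,F=f)\ge\sum_{i\in B}H(X_i|X^{i-1},W,F=f).$$
By (5.3), the $i$th entropy depends only on $f_{<i}$. Averaging gives $(1-\delta)H(X|W,F)\le n\epsilon_n$. Also, $H(F|Z^n)\le nK$, so
$$I(X;Z^n|F)\le I(W;Z^n)+nK+H(X|W,F).$$

For each triple we can therefore fix one code, of length $n\ge1/\eta$, such that

$$H(X_B|F)\ge\mathbb E|B|-\eta^2n,\qquad I(X;Z^n|F)\le(K^*+2\eta^2)n.\tag{5.4}$$

We use three lemmas, which are proved in the Appendix.

**Lemma 5.** Let two $\{\pm1\}$-valued RVs have means $m,m'$ and covariance $c$. Let $I$ be the mutual information between independent looks at them. There is an absolute constant $\gamma_0>0$ such that $c^2=O(I)$ and
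$$I\le\beta c^2-\gamma_0c^2(1-c^2)+O\big((|m|+|m'|)c^2\big).$$

**Lemma 6.** Let $T$ be an RV that determines $F$. If $I(X;T|F)\le\gamma n$ with $\eta^2\le\gamma\le1$, then
$$\mathbb E\sum_i\varphi(\mathbb E[X_i|T])=O(\sqrt\gamma)\,n.$$

**Lemma 7.** Let $T$ determine $F$, with $I(X;T|F)=o(n)$. Suppose that $T$ also determines a map $\pi$ on the slots and signs $\varepsilon_i$ with these properties:

- $\pi(t)=t$ and $\varepsilon_t=1$ for $t\in B$;
- $\pi$ maps into $B$ with probability $1-o(1)$;
- the expected number of slots with $X_i\ne\varepsilon_iX_{\pi(i)}$ is $o(n)$.

Let $R_k$ be the set of slots $i$ that have at least $k$ earlier slots $j$ with $\pi(j)=\pi(i)$. Then $\mathbb E|R_k|\le2\delta^kn+o(n)$ for every fixed $k$.

*Step 2: A virtual wiretapper.* For $0\le w\le1/2$ and $v\ge0$, let $T_{w,v}$ consist of $F$ and the following independently generated observations:

- one look at each $t\in B$, with probability $a_tw$;
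- a Poisson number of looks, with mean $v$, at each $s\in E$.

Let $B'$ be the set of delivered slots that receive no look. Under the posterior law given $T_{w,v}$, let $m_i$ be the mean of $X_i$ and $c_{ij}$ the covariance of $X_i$ and $X_j$. Under the same law, let $I_{ij}$ be the mutual information between two new independent looks at $X_i$ and $X_j$. Define
$$\Phi(w,v)=\frac1n\,\mathbb E\sum_{s\in E}\varphi(m_s/2).$$
Note that a new look at $X_s$ has posterior entropy $1-\varphi(m_s/2)$.

We bound $I(X;Z^n|F)$ from below by the chain rule, taking the delivered slots first. By (5.4) and data processing, the real looks at $B$ have average divergence at most $\eta^2n$ from the uniform law. They therefore contribute at least $\alpha(1-\delta)(2+\kappa)un-\eta^2n$.

If $v\ge2\eta$, then $1-e^{-v}\ge\eta$, so the real observations can be simulated from $T_{u,v}$ by discarding looks. Conditioning reduces entropy, and hence the erased slots contribute at least $\eta n[2\alpha\delta-\Phi(u,v)]$. Comparing with (5.4) and (3.2), we obtain

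$$\beta u(2\delta+\kappa\Gamma)\le\Phi(u,v)+3\eta\qquad\text{for all }v\ge2\eta.\tag{5.5}$$

*Step 3: Correlations within $B'$ and within $E$.* Put $b_t=a_t/(1-a_tw)$. If a random set $A$ contains each $t$ independently with probability $a_tw$, then for any set function $f$,
$$\frac d{dw}\mathbb Ef(A)=\mathbb E\sum_{t\notin A}b_t\,[f(A\cup\{t\})-f(A)].$$
The second derivative is the corresponding sum of second differences over ordered pairs $t\ne t'$, with weights $b_tb_{t'}$. For Poisson counts, the derivative in $v$ is the sum of the expected increments caused by one more look. Consequently,

$$n\,\partial_w\Phi=\mathbb E\sum_{s\in E,\,t\in B'}b_tI_{st},\qquad n\,\partial_v\Phi=\mathbb E\sum_{s,s'\in E}I_{ss'}.\tag{5.6}$$

Let $nD(w)$ be the expected number of looks at $B$, minus their conditional entropy given $F$, their positions, and the looks at $E$. The same rules give
$$nD'(w)=\mathbb E\sum_{t\in B'}b_t\varphi(m_t/2),\qquad nD''(w)=\mathbb E\sum_{t\ne t'\in B'}b_tb_{t'}I_{tt'}.$$
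The looks at $E$ carry at most $2vn$ bits about $X$. By (5.4) and data processing, $0\le D\le\eta^2+2v\le3v$ for $v\ge2\eta$. Since $D$ is nondecreasing and convex on $[0,1/2]$, we get $0\le D'(w)\le12v$ for $w\le u$.

From here on, $w$ is uniform on $[0,u]$ and independent of $(X,F)$. Put $T=(w,T_{w,v})$, and let expectations include the average over $w$. Define
$$S_B=\sum_{t\in B'}m_t^2+\sum_{t\ne t'\in B'}c_{tt'}^2,\qquad S_E=\sum_{s,s'\in E}c_{ss'}^2.$$
The average of $D''$ is at most $12v/u$. By (2.1) and Lemma 5, $\mathbb ES_B=O(vn/u)$.

The average of $\Phi$ over $w$ is nondecreasing in $v$ and lies in $[0,2]$. Hence, at some $v\in[2\eta,2\sqrt\eta]$, its derivative is at most $4/(v\ln(1/\eta))$. Fix this $v$. By (5.6) and Lemma 5, $\mathbb ES_E=O\big(n/(v\ln(1/\eta))\big)$. The Cauchy–Schwarz inequality and (5.2) now give

$$\mathbb E\sqrt{S_BS_E}=O\Big(\frac n{\sqrt{u\ln(1/\eta)}}\Big)=o(\kappa)\,n.\tag{5.7}$$

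*Step 4: An approximate Bessel inequality.* For $s\in E$, let
$$\ell_s=\sum_{t\in B'}c_{st}^2,\qquad \ell_s'=\sum_{t\in B'\cap B_2}c_{st}^2,\qquad q_s=\sum_{t\in B'}c_{st}^2(1-c_{st}^2).$$
Fix the value of $T$. In the $L^2$ space of the posterior law, the vectors $x_i=X_i-m_i$ have norm at most 1. Consider the operators
$$M_E=\sum_{s\in E}x_s\otimes x_s,\qquad M_B=\sum_{t\in B'}x_t\otimes x_t,\qquad M_B'=\sum_{t\in B'}|m_t|\,x_t\otimes x_t.$$
In Hilbert–Schmidt norm, $\|M_E\|^2=S_E$ and $\|M_B'\|^2\le S_B$.

The nonzero eigenvalues of $M_B$ are those of the Gram matrix $(c_{tt'})$. In the semidefinite order, this matrix is at most the identity plus its own off-diagonal part. By monotonicity of eigenvalues, $\|(M_B-\mathrm{Id})_+\|^2\le S_B$. Moreover,
$$\ell_s=\langle x_s,M_Bx_s\rangle\le1+\langle x_s,(M_B-\mathrm{Id})_+x_s\rangle.$$
Taking Hilbert–Schmidt inner products with $M_E$, we find

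$$\sum_{s\in E}[\ell_s-1]^+\le\sqrt{S_BS_E},\qquad \sum_{s\in E,\,t\in B'}|m_t|c_{st}^2\le\sqrt{S_BS_E}.\tag{5.8}$$

Each look carries at most one bit, so $I(X;T|F)=O(u)n$ and $I(X;T_{0,v}|F)\le2vn$. Lemma 6, (2.1) and (5.2) give

$$\mathbb E\sum_{s\in E}|m_s|=O(u^{1/4})n=o(\kappa)n,\qquad \Phi(0,v)=O(\eta^{1/4})=o(u\kappa).\tag{5.9}$$

Since $|m_s|\ell_s\le|m_s|+[\ell_s-1]^+$, it follows from (5.7)–(5.9) that

$$\mathbb E\sum_{s\in E,\,t\in B'}(|m_s|+|m_t|)c_{st}^2=o(\kappa)n.\tag{5.10}$$

Because $\mathbb E|E|=2\delta n$, (5.7) and (5.8) also give

$$\mathbb E\sum_{s\in E}\ell_s=2\delta n-\mathbb E\sum_{s\in E}[1-\ell_s]^++o(\kappa)n.\tag{5.11}$$

*Step 5: Erased bits are copies of delivered bits.* We have

$$\begin{aligned}
n\beta(2\delta+\kappa\Gamma)&\overset{(a)}\le\mathbb E\sum_{s\in E,\,t\in B'}b_tI_{st}+o(\kappa)n\\
&\overset{(b)}\le\mathbb E\sum_{s\in E}\big(\beta\ell_s+\beta\kappa\ell_s'-\gamma_0q_s\big)+o(\kappa)n.
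\end{aligned}$$

Here (a) follows from (5.5) by integrating the first identity of (5.6) over $[0,u]$ and using (5.9). Step (b) follows from Lemma 5, (5.10), (5.11) and $1\le b_t=a_t+O(u)$. Substituting (5.11) yields

$$n\kappa\Gamma+\mathbb E\sum_{s\in E}\Big([1-\ell_s]^++\frac{\gamma_0}\beta q_s\Big)\le\kappa\,\mathbb E\sum_{s\in E}\ell_s'+o(\kappa)n.\tag{5.12}$$

The right side is $O(\kappa)n$, and $\Gamma\ge g(\delta)\ge0$. So the expected sum on the left is $o(n)$.

For $s\in E$, let $\pi(s)\in B'$ maximize $c_{st}^2$. Let $r_s$ be this maximum, and let $\varepsilon_s\in\{\pm1\}$ be the sign of $c_{s\pi(s)}$, with ties broken by a fixed rule. If $B'$ is empty, which has probability $o(1)$, put $\pi(s)=s$, $\varepsilon_s=1$ and $r_s=0$. On $B$, put $\pi(t)=t$ and $\varepsilon_t=1$.

Since $q_s\ge\ell_s(1-r_s)$, we have $1-r_s\le[1-\ell_s]^++q_s$. Therefore

$$\mathbb E\sum_{s\in E}(1-r_s)=o(n).\tag{5.13}$$

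For $t=\pi(s)\in B'$,
$$|c_{st}|\le\sqrt{(1-m_s^2)(1-m_t^2)}\le1-|m_sm_t|,$$
and hence
$$\Pr\{X_s\ne\varepsilon_sX_t\mid T\}=\tfrac12\big(1-|c_{st}|-\varepsilon_sm_sm_t\big)\le1-|c_{st}|\le1-r_s.$$
Thus all the hypotheses of Lemma 7 hold.

*Step 6: Counting the copies.* Separating the term $t=\pi(s)$ from the others gives
$$\ell_s'\le\mathbf 1\{\pi(s)\in B_2\}+[\ell_s-1]^++(1-r_s).$$
Fix $k\ge0$. A fiber $\pi^{-1}(t)$ with $t\in B$ that contains $j$ erased slots has exactly $[j-k]^+$ members in $R_{k+1}$. Hence
$$|\{s\in E:\pi(s)\in B_2\}|\le k|B_2|+|R_{k+1}|.$$
Now divide (5.12) by $n\kappa$ and discard the nonnegative sum on its left. Using (5.7), (5.8), (5.13) and Lemma 7, we conclude that
$$\Gamma\le\frac{k\,\mathbb E|B_2|+\mathbb E|R_{k+1}|}n+o(1)\le(1-\delta)k+2\delta^{k+1}+o(1).$$
This holds for every $k$, so $g^+\le g(\delta)$. Together with $\Gamma\ge g(\delta)$, it proves (3.4). ∎

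## VI. Conclusion

For finite memoryless wiretap channels with passive feedback, the secrecy capacity is a sharp threshold. With noiseless feedback and only four inputs, this threshold already has no finite-letter formula with bounded auxiliary alphabets. The reason is that the best use of help information depends on how many times a bit has been lost, and the relevant count is unbounded over the family.

Theorem 2 is exact only in the limit (3.4), and its family has public erasures. It does not decide whether the binary symmetric example of [7] has a finite-letter formula. Theorem 1 does not cover receivers that encode their feedback.

## Appendix: Proofs of Lemmas 5–7

### A. Proof of Lemma 5

The two looks have joint law
$$p_c(a,b)=\tfrac14(1+am/2)(1+bm'/2)+abc/16,\qquad a,b\in\{\pm1\}.$$
For $z$ between $0$ and $c$, let $I(z)$ be the mutual information of $p_z$. Every entry of $p_0$ and of $p_c$ is at least $1/16$, so the same is true of $p_z$. We have $I(0)=I'(0)=0$ and
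$$I''(z)=\frac1{256\ln2}\sum_{a,b}\frac1{p_z(a,b)}.$$
This is bounded below by a positive constant, which gives $c^2=O(I)$.

Replacing $m$ and $m'$ by zero changes $I''$ by $O(|m|+|m'|)$ and turns $I(c)$ into $\varphi(c/4)$. Integrating twice,
$$I\le\varphi(c/4)+O\big((|m|+|m'|)c^2\big).$$
Finally, every term in the expansion of $\beta c^2-\varphi(c/4)$ given by (2.1) is nonnegative. The term $j=2$ equals $\gamma_0c^2(1-c^2)$, with $\gamma_0=4^{-4}/(12\ln2)$. ∎

### B. Proof of Lemma 6

Let $A$ contain each slot with probability $\rho=\sqrt\gamma$, independently of everything else. For fixed values of $F$ and $A$, let $h_i$ be the conditional entropy of $X_i$ given the earlier bits in $A\cup B$. By (5.3), $h_i$ is independent of whether $i$ belongs to $A$ or to $B$. The chain rule and (5.4) give
$$(1-\delta+\delta\rho)\sum_i\mathbb Eh_i=H(X_{A\cup B}|F,A)\ge H(X_B|F)\ge[2(1-\delta)-\eta^2]n.$$
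Thus $\sum_i\mathbb Eh_i\ge2n-O(\rho)n$. On the other hand,
$$\rho\sum_i\mathbb Eh_i\le H(X_A|F,A)\le\gamma n+\rho\sum_iH(X_i|T).$$
Hence $\sum_i[1-H(X_i|T)]\le\gamma n/\rho+O(\rho)n=O(\sqrt\gamma)n$. The left side is the quantity in the lemma. ∎

### C. Proof of Lemma 7

Call a random set of slots *causal* if the membership of each slot $i$ is a function of $(X^i,F_{<i})$. By (5.3), a causal set $A$ satisfies $\mathbb E|A\cap B|=(1-\delta)\mathbb E|A|$.

We claim that for each fixed $k$ there is a causal set $A_k$ with $\mathbb E|A_k\triangle R_k|=o(n)$. The claim implies the lemma. Indeed, exactly $|R_k|-|R_{k+1}|$ fibers of $\pi$ meet $R_k$, and each fiber contains at most one delivered slot. Thus
$$\mathbb E|R_k|-\mathbb E|R_{k+1}|\ge\mathbb E|R_k\cap B|=(1-\delta)\mathbb E|R_k|+o(n),$$
and the bound follows from $|R_0|=2n$.

We prove the claim by induction, starting with $A_0=R_0$. Given $A_k$, define
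$$V_i=X_i\mathbf 1\{i\in A_k\},\qquad V_i^*=\varepsilon_iX_{\pi(i)}\mathbf 1\{i\in R_k\}.$$
These two sequences differ in $o(n)$ positions on average.

Let $\xi_i\in[0,1]$ be the entropy of the conditional law of $V_i$ given the realized value of $(V^{i-1},|V_i|,F)$. It vanishes outside $A_k$. By (5.3), it is a function of $(V^{i-1},|V_i|,F_{<i})$. Hence the set
$$A_{k+1}=\{i\in A_k:\ \xi_i\le1/2\}$$
is causal.

Define $\xi_i'$ in the same way, with $T$ in place of $F$. Since $V$ is a function of $(X,F)$,
$$\sum_iI(V_i;T\mid V^{i-1},|V_i|,F)\le I(X;T|F)=o(n).$$
Pinsker's inequality and the uniform continuity of $h$ give

$$\mathbb E\sum_i|\xi_i-\xi_i'|=o(n).\tag{A1}$$

For $i\in R_{k+1}$, let $i^-\in R_k$ be the preceding slot in the same fiber. Then $V_i^*=\varepsilon_i\varepsilon_{i^-}V_{i^-}^*$. So the guess $\varepsilon_i\varepsilon_{i^-}V_{i^-}$ for $V_i$ can fail only if $V$ and $V^*$ differ at $i$ or at $i^-$. The map $i\mapsto i^-$ is injective, so there are $o(n)$ failures on average. Apply Fano's inequality for each value of $T$ and average. This gives

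$$\mathbb E\sum_{i\in R_{k+1}}\xi_i'=o(n).\tag{A2}$$

In the other direction,

$$\mathbb E\sum_i\xi_i'\overset{(a)}\ge H(V|T)-H(A_k|T)\overset{(b)}\ge H(V^*|T)-o(n)\overset{(c)}\ge\mathbb E|R_k\setminus R_{k+1}|-o(n).\tag{A3}$$

Here (a) is the chain rule. Step (b) is Lemma 3, applied to $V,V^*$ and to the indicators of $A_k,R_k$, where $R_k$ is determined by $T$.

For (c), note that given $T$, the sequence $V^*$ is equivalent to $X_{\pi(R_k)}$. The set $\pi(R_k)$ has $|R_k\setminus R_{k+1}|$ elements and lies in $B$ with probability $1-o(1)$. By (5.4), $\mathbb E|B|-H(X_B|T)=o(n)$, and this entropy deficit cannot increase on passing to a subset determined by $T$.

Since $\xi_i$ vanishes outside $A_k$, its expected sum outside $R_k$ is $o(n)$. Combining this with (A1)–(A3),
$$\mathbb E\sum_{i\in R_{k+1}}\xi_i+\mathbb E\sum_{i\in R_k\setminus R_{k+1}}(1-\xi_i)=o(n).$$
Every slot of $A_{k+1}\triangle R_{k+1}$ either lies in $A_k\triangle R_k$ or contributes at least $1/2$ to these sums. Hence $\mathbb E|A_{k+1}\triangle R_{k+1}|=o(n)$, which completes the induction. ∎

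## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder," *Lecture Notes in Comput. Sci.*, vol. 4123, 2006.

[4] E. Ardestanizadeh, M. Franceschetti, T. Javidi and Y.-H. Kim, "Wiretap channel with secure rate-limited feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] G. Bassi, P. Piantanida and S. Shamai, "The wiretap channel with generalized feedback: Secure communication and key generation," arXiv:1507.07091.

[6] L. Czap, V. M. Prabhakaran, C. Fragouli and S. Diggavi, "Secret communication over broadcast erasure channels with state-feedback," arXiv:1408.1800.

[7] B. Dai and Y. Luo, "An improved feedback coding scheme for the wire-tap channel," arXiv:1712.04981.

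[8] M. Hayashi, H. Tyagi and S. Watanabe, "Strong converse for a degraded wiretap channel via active hypothesis testing," *Proc. Allerton Conf.*, 2014.

[9] E. Graves and T. F. Wong, "Wiretap channel capacity: Secrecy criteria, strong converse, and phase change," *Proc. IEEE ISIT*, 2017.

[10] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] S. Beigi and M. Tomamichel, "Strong converses for quantum channel capacities from blowing-up lemmata," arXiv:2609.11771.

[12] H.-C. Cheng, C. Hirche and M. Tomamichel, "The exact strong converse exponent for private communication over quantum channels," arXiv:2609.38144.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[14] O. Kosut and J. Kliewer, "Strong converses are just edge removal properties," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

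[15] J. Körner, "The concept of single-letterization in information theory," in *Open Problems in Communication and Computation*, Springer, 1987.

[16] H. Boche, R. F. Schaefer and H. V. Poor, "Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity," *Commun. Inf. Syst.*, vol. 20, 2020.

[17] "The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power," arXiv:2612.27133.

[18] C. T. Li, "First-order theory of probabilistic independence and single-letter characterizations of network capacity region," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[20] Z. Goldfeld, P. Cuff and H. H. Permuter, "Semantic-security capacity for wiretap channels of type II," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

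[21] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.
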